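# How fast can CMB error bars be computed? A conditional $n^2$ lower bound at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tegmark's lossless estimator of the cosmic microwave background (CMB) power spectrum requires a noise bias and a Fisher matrix for a masked map with $n$ pixels. We ask how far below $n^2$ their cost can be pushed. We take an equiangular grid, uniform white noise, a bounded signal-to-noise ratio, and one fixed band-pass spectrum with $\ell_{max}\propto\sqrt n$ and evenly spaced acoustic peaks. The only inputs are the mask and the noise level. The following hold for the total noise bias, for the Fisher information on the overall amplitude, and for the log-determinant in the likelihood:

(1) If one of them can be computed for every mask in time $O(n^\tau)$, $\tau\ge1$, to any prescribed accuracy $n^{-A}$, then directed cycles of any fixed length $k$ in a graph with $m$ edges can be detected in randomized time $O(m^{\tau+\epsilon})$. Under the $k$-cycle hypothesis this forces $\tau\ge2$, matching the known operation count.

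(2) Any $\tau<2$ at the single accuracy $n^{-3}$ would already beat the best cycle-detection bounds known to us, for all large $k$.

(3) Without the acoustic peaks, time $O(n^{1+\epsilon})$ suffices.

The proof builds an optical system out of the mask. The lower bounds concern worst-case masks and do not apply at Monte Carlo accuracy.

## I. INTRODUCTION

Tegmark [1] showed that a quadratic estimator of the angular power spectrum $C_\ell$ attains the Cramér–Rao bound for any survey geometry. He also argued that its crucial steps take $n^2$ operations, compared with $n^3$ for brute force. The method has two parts. The first filters the map with the inverse covariance matrix. The second computes the noise bias and the Fisher matrix, which supplies the window functions and error bars.

The first part is now routinely done with iterative solvers and spherical harmonic transforms [2]. The second has been more stubborn, as has the determinant in the likelihood [3]. Three approaches are common:

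1. Estimate the traces from simulated skies [1,2], with an error that falls only as the inverse square root of their number.
2. Use a symmetric scan, which gives exact results in about $n^2$ operations [4,5].
3. Organize the dense linear algebra efficiently [6,7].

Even with the fastest transforms, the known cost of high precision for a general mask remains $n^2$. This might seem a mere lack of ingenuity. With white noise the input is about $n$ bits, the output is about $n$ numbers, and the covariance matrix can be applied to a vector in nearly linear time.

In this paper we show that a smaller exponent would give equally fast algorithms for finding cycles in sparse directed graphs, where the exponent 2 is conjectured to be optimal [8,9,10]. We know of no earlier superlinear lower bound for the CMB problem, conditional or otherwise.

The closest work is that of Musco et al. [11], who reduced triangle detection to accurate log-determinants and traces of general matrices. Kyng and Zhang [12] proved hardness for several structured linear systems. In both, the instance is written into the entries of the matrix. Here the matrix is fixed by isotropy and by a spectrum that knows nothing about the graph, and we may only delete rows and columns and set the noise level.

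The construction borrows ideas from three fields. Optics uses a sequence of masks separated by propagation to carry out linear maps [13,14]. Accelerator physics factors symplectic maps into "kicks", order by order [15]. Switching theory routes permutations in a few stages [16]. Our contribution is to realize all three with an isotropic covariance on the curved sky, with only a slight excess of pixels over edges.

Section II sets up the problem and states the results, and Section III gives the upper bounds. Section IV makes lenses out of pixel weights, and Section V uses them to encode a graph. Section VI discusses the limitations. The Appendix converts weights into masks.

## II. HOW TO ASSESS HOW FAST A METHOD CAN BE

### A. The experiment

Let $L$ be a power of two. The pixels are the points
$$\theta_i=\frac{\pi(i-1/2)}{4L},\qquad \varphi_j=\frac{\pi j}{4L}$$
that lie within $60^\circ$ of the equator. Their number is $n\sim 64L^2/3$. The spectrum is
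$$C_\ell=L^{-2}\chi(\nu/L)\,[1+\alpha\cos\nu\theta_s],\qquad \nu\equiv\ell+\tfrac12 .\tag{1}$$
The envelope $\chi\ge0$ is smooth, not identically zero, and compactly supported in $(0,1)$. The peak height $\alpha\in[0,1]$ and the acoustic angle $\theta_s\in(0,\pi/2]$ are fixed. We assume that $\chi$, $\alpha$ and $\theta_s$ can be evaluated in time polynomial in the number of digits.

Two pixels at angular distance $d=d(x,y)$ have signal covariance
$$S(x,y)=\sum_\ell\frac{\nu}{2\pi}C_\ell P_\ell(\cos d).\tag{2}$$
A *mask* $M$ is any set of pixels to be kept. The data have covariance $\mathbf C=\mathbf S_M+\sigma^2\mathbf I$, where $\mathbf S_M$ is the corresponding submatrix of $\mathbf S$. We require $\lambda\equiv\sigma^{-2}\le\lambda_0$ for a fixed $\lambda_0>0$, which may be as small as one likes.

This problem is well conditioned. If $u$ contains only multipoles $\ell<L$, the full grid integrates the trigonometric polynomial $u^2\sin^2\theta$ exactly against $d\theta\,d\varphi$. Since $\sin\theta\ge1/2$ on our pixels,
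$$\sum_{\rm pixels}u^2\le4(4L/\pi)^2\int u^2d\Omega .$$
Hence $0\le\mathbf S_M\le\Gamma\mathbf I$ for every mask, with $\Gamma\equiv13\max\chi$.

### B. Three numbers

Write $\mathbf P^\ell=\partial\mathbf C/\partial C_\ell$. The method of [1] estimates power from a map $\mathbf x$ by $\mathbf x^t\mathbf E^\ell\mathbf x-b_\ell$, where
$$\mathbf E^\ell=\tfrac12\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1},\qquad b_\ell=\sigma^2\,{\rm tr}\,\mathbf E^\ell .$$
Its covariance is the Fisher matrix $F_{\ell\ell'}={\rm tr}\,\mathbf E^\ell\mathbf P^{\ell'}$. For a lower bound it suffices to ask for just one of the numbers
$$\sum_\ell C_\ell b_\ell,\qquad\sum_{\ell\ell'}C_\ell C_{\ell'}F_{\ell\ell'},\qquad\ln\det(\lambda\mathbf C).$$
Each has the form
$$\Theta_M(\lambda)={\rm tr}\,f(\lambda\mathbf S_M),\tag{3}$$
with $f(u)=u/[2(1+u)^2]$, $u^2/[2(1+u)^2]$ and $\ln(1+u)$, respectively. We fix any one of the three.

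- *An $(A,\tau)$-method computes $\Theta_M(\lambda)$ to within $\pm n^{-A}$ in time $O(n^\tau)$, for every $L$, every mask, and every $\lambda\in(0,\lambda_0]$ given with $O(\log n)$ bits.*

Here $A>0$ and $\tau\ge1$. Time is counted on a random-access machine with words of logarithmic length, and algorithms may be randomized with error probability $1/3$. The symbol $\tilde O$ hides logarithmic factors. Constants may depend on all fixed parameters.

### C. A yardstick

Consider deciding whether a directed graph with $m$ edges has a cycle of length $k$. The best bounds we know for large $k$ are those of [17,18], as analyzed in [19]. Their exponents of $m$ exceed $2-4/k$, even if matrices could be multiplied in quadratic time.

The *$k$-cycle hypothesis* [8,9,10], in its randomized form, says that for every $\epsilon>0$ there is a $k$ for which time $O(m^{2-\epsilon})$ is impossible. It is unproved, so we state our results as reductions that hold regardless of it.

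### D. The results

**Theorem 1.** *Let $\alpha>0$ and suppose that an $(A,\tau)$-method exists. Fix $k\ge3$ and $0<\gamma\le\min(1,2A/k)$. In directed graphs with at most $m$ edges and all in- and out-degrees at most $m^\gamma$, a $k$-cycle can then be detected in randomized time $\tilde O(m^{(1+13\gamma)\tau})$.*

**Corollary.** *Let $\alpha>0$.*

*(a) If $(A,\tau)$-methods exist for one $\tau$ and every $A$, then for every $k\ge3$ and $\epsilon>0$, directed $k$-cycles can be detected in randomized time $O(m^{\tau+\epsilon})$. The $k$-cycle hypothesis therefore implies $\tau\ge2$.*

*(b) If an $(A,\tau)$-method exists for one $A$ and some $\tau<2$, then for all large $k$, directed $k$-cycles can be detected in randomized time $\tilde O(m^{2-2A/k})$. For $A>2$ this beats the bounds of [17,18,19].*

**Theorem 2.** *If $\alpha=0$, then $(A,1+\epsilon)$-methods exist for all $A,\epsilon>0$.*

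So peaks of any positive height raise the exponent from 1 to 2 under the $k$-cycle hypothesis. They raise it above 1 unless directed cycles of every fixed length can be found in almost linear time.

## III. WHAT CAN BE DONE

### A. With peaks

The following standard argument shows that the exponent 2 is attainable. The functions $f(\lambda u)$ and $(1+\lambda u)^{-1}$ are analytic in a fixed neighborhood of $[0,\Gamma]$. Polynomials of degree $O(\log n)$ therefore approximate them to any inverse power of $n$.

A fast spherical harmonic transform [20] applies $\mathbf S_M$ to a vector in $\tilde O(n)$ arithmetic operations. Applying the polynomial to each unit vector gives $\Theta_M$ in $\tilde O(n^2)$ operations. Applying it to each spherical harmonic, as proposed in [1], gives all of $b_\ell$ and $F_{\ell\ell'}$ at the same cost.

### B. Without peaks

For $\alpha=0$, the localization estimate of [21] gives $|S(x,y)|\le c_K(1+Ld)^{-K}$ for every $K$. Fix $\delta>0$ and set the entries with $d>L^{\delta-1}$ to zero. This moves each eigenvalue, and hence $\Theta_M$, by less than any power of $1/n$.

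An entry depends only on two latitudes and a longitude difference. Only $O(L^{1+2\delta})$ distinct entries remain, each a sum of $L$ terms. A diagonal element of a polynomial of degree $O(\log n)$ in the truncated matrix involves only $\tilde O(L^{2\delta})$ nearby pixels. The total cost is thus $n^{1+O(\delta)}$.

The Legendre and Chebyshev recurrences amplify rounding errors only polynomially, so $O(\log n)$ bits suffice. This proves Theorem 2.

## IV. HOW TO MAKE A LENS

From now on $\alpha>0$. An *amplitude*, always denoted $B$, is a polynomial in $1/L$ with smooth coefficients. It is *nonvanishing* at a point if its $L^0$ coefficient is nonzero there.

We write $\approx$ for equality up to $O(L^{-K})$, where $K$ can be made as large as desired by keeping enough terms in the amplitudes. Such errors are called *negligible*. They remain negligible when multiplied by a fixed power of $L$.

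We use stationary phase with parameters [22, Sec. 7.7] in the following form. Let a real smooth phase $\Phi$ have exactly one stationary point in a neighborhood of the compact support of an amplitude, let that point be nondegenerate, and let there be $j$ integration variables. Then, locally in the parameters,
$$\int Be^{iL\Phi}\approx L^{-j/2}B'e^{iL\Sigma},$$
where $\Sigma$ is the stationary value. The amplitude $B'$ is nonvanishing if $B$ is nonvanishing at the stationary point.

### A. The acoustic ring

Uniformly for $d$ in a compact subset of $(0,\pi)$, the Stieltjes expansion [23, Sec. 8.21] gives
$$P_\ell(\cos d)=\nu^{-1/2}\,{\rm Re}\Big[e^{i\nu d}\sum_{j<K}c_j(d)\nu^{-j}\Big]+O(\nu^{-K}),$$
with smooth $c_j$ and $c_0\ne0$. Inserting this in equation (2) produces sums
$$L^{-3/2}\sum_\ell B(d,\nu/L)\,e^{i\nu t},\qquad t=\pm d,\ \pm(d+\theta_s),\ \pm(d-\theta_s).$$
Since $|t|\le3\pi/2$, Poisson summation replaces each sum by an integral, with negligible error. The integrals with $t=\pm d$ and $t=\pm(d+\theta_s)$ are themselves negligible. This leaves
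$$S(x,y)\approx L^{-1/2}\int B(d,\omega)\,e^{iL\omega(d-\theta_s)}d\omega ,\tag{4}$$
where $B$ has compact support in $\omega$.

Fix a rational $\omega_0\in(0,1)$ with $\chi(\omega_0)>0$. Then $B$ is nonvanishing at $(\theta_s,\omega_0)$. This is the only place where the peaks are needed. Equation (4) also shows that $S$ is negligible when $d$ stays away from $0$, $\theta_s$ and $\pi$.

### B. A closed light path

Let $T\ge8$ be a multiple of 4. Draw a circle of angular radius $\varrho$ about a point on the equator, with
$$\sin\varrho=\frac{\sin(\theta_s/2)}{\cos(\pi/T)},$$
so that $\varrho<60^\circ$. On it place *corners* $o_t$, $t\in\mathbb Z_T$, at position angles $t(\pi-2\pi/T)$. They are distinct because $T/2-1$ is coprime to $T$.

Points of the circle whose position angles differ by $\Delta$ satisfy $\sin(d/2)=\sin\varrho\,|\sin(\Delta/2)|$. Consecutive corners are therefore at distance $\theta_s$, and no other pair is. No three corners lie on a great circle.

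Surround the corners by disjoint patches $U_t$ of fixed size, so small that $S$ is negligible between distinct nonconsecutive patches. On $U_t$ we use the offsets in $(\theta,\varphi)$ from $o_t$ as coordinates. For complex weights $w_t$ supported in $U_t$ with $|w_t|\le1$, define the sum over pixels
$$Z(w)\equiv\sum_{y_0,\dots,y_{T-1}}\ \prod_{t\in\mathbb Z_T}w_t(y_t)\,S(y_t,y_{t+1}).\tag{5}$$
The Appendix proves the following.

**Lemma 1.** *Given the weights to $O(\log n)$ bits, an $(A,\tau)$-method yields $Z(w)$ to within $\tilde O(n^{-A})$ in time $\tilde O(n^\tau)$.*

We can thus think of $S$ as propagating light from one patch to the next, and of $w_t$ as a transparency of our own design.

### C. From sums to integrals

Let $q$ satisfy $L^c\le q\le L$ for a fixed $c>0$. Call a weight *resolved* if it is a sum of $L^{O(1)}$ terms $e^{iL\psi}\zeta$ with the following properties:

- $\zeta$ is smooth and compactly supported in the patch, with derivatives of order $j$ of size $O((L/q)^j)$.
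- $\psi$ is a fixed real polynomial whose first partial derivatives have modulus at most 3 on the support of $\zeta$.

For resolved weights, each pixel sum in equation (5) may be replaced by $(4L/\pi)^2\int dy$ with negligible error.

To see this, note that $S(x,y)S(y,z)$ is a bounded trigonometric polynomial of degree less than $2L$ in each coordinate of $y$. In Poisson's formula the aliases have frequencies $8L\mathbf j$, with $\mathbf j\in\mathbb Z^2\setminus\{0\}$. Their total phase has a partial derivative of modulus at least $8L|\mathbf j|_\infty-2L-3L$. Each integration by parts therefore gains a factor $O(1/(q|\mathbf j|))$.

### D. Two steps

Take three consecutive patches, with coordinates $x,y,z$. Give the middle one the weight $e^{iL\psi(y)}\zeta(y)$. Here $\zeta$ is a fixed small bump with $0\le\zeta\le\zeta(0)=1$, and $\psi$ is the linear function with gradient
$$\nabla\psi=-\omega_0\nabla_y[d(x,y)+d(y,z)]\big|_{x=y=z=0}.$$
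This weight is resolved. By equation (4), the sum over $y$ becomes $L$ times an integral over $(y,\omega_1,\omega_2)$ with phase
$$\omega_1[d(x,y)-\theta_s]+\omega_2[d(y,z)-\theta_s]+\psi(y).$$
The phase is stationary when
$$d(x,y)=d(y,z)=\theta_s,\qquad\omega_1\nabla_yd(x,y)+\omega_2\nabla_yd(y,z)=-\nabla\psi .\tag{6}$$
The two gradients are linearly independent, since the corners are not on a great circle. For a small enough bump and $x,z$ near zero, the first two equations therefore determine $y$, and the last determines $\omega_1,\omega_2$. At $x=z=0$ the solution is $y=0$, $\omega_1=\omega_2=\omega_0$.

This point is nondegenerate, because the $\omega\omega$ block of the Hessian is zero and the $\omega y$ block is invertible. Stationary phase gives
$$\sum_yS(x,y)\,e^{iL\psi(y)}\zeta(y)\,S(y,z)\approx L^{-1}B(x,z)\,e^{iL\Sigma(x,z)},\tag{7}$$
with $B$ nonvanishing at the origin and $\nabla_x\Sigma=\omega_1\nabla_xd(x,y)$.

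The mixed Hessian $\partial_x\partial_z\Sigma$ is invertible. Indeed, fix $x$ and suppose that a variation of $z$ leaves $\nabla_x\Sigma$ unchanged to first order. The length of this covector is $\omega_1$. Its direction smoothly determines $y$, which lies at distance $\theta_s$ from $x$. So $\omega_1$ and $y$ are unchanged to first order. By equation (6), so is $\omega_2\nabla_yd(y,z)$, which determines $z$ in the same way. The variation must therefore be zero.

### E. Many steps make a Fourier transform...

We now show that a chain of such steps can be made to act as an ideal lens.

**Lemma 2.** *Let $p\ge2$, $N=4(p+1)^3+7$ and $T>2N$. Choose $2N+1$ consecutive corners and a sign. There are resolved weights of modulus at most 1 on the inner patches, and real polynomials $\phi_0,\phi_N$, with the following property. Let $G(x,z)$ be the product of the $2N$ factors $S$ and the inner weights along the chain, summed over the inner pixels. For $x,z$ in fixed neighborhoods of the end corners,*
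$$e^{iL\phi_0(x)}G(x,z)\,e^{iL\phi_N(z)}\approx L^{-1}B(x,z)\,e^{iL[\pm x\cdot z+R(x,z)]}.\tag{8}$$
*Here $B$ is nonvanishing at the origin, and $R=O(|(x,z)|^{p+1})$ is real, smooth and independent of $L$. The first partial derivatives of $\phi_0$ and $\phi_N$ have modulus at most 1 at the origin.*

To prove this, use the weight of Section IV.D on every second patch. This gives $N$ kernels of the form (7), with phases $\Sigma_1,\dots,\Sigma_N$. They link the remaining patches, whose coordinates we call $x_0,\dots,x_N$. On the inner ones we put weights $e^{iL\phi_t}\zeta_t$, with real polynomials $\phi_t$ and bumps $\zeta_t$ still to be chosen. Including the two end factors, the total phase is
$$\Phi=\sum_{t=1}^N\Sigma_t(x_{t-1},x_t)+\sum_{t=0}^N\phi_t(x_t).$$

Choose the constant and linear parts of the $\phi_t$ to cancel those of $\sum\Sigma_t$. At the origin, the partial derivatives of $\phi_t$ then have modulus at most $2\omega_0$, and at most $\omega_0$ for $t=0,N$.

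The mixed Hessians are invertible. Successive linear changes of the coordinates $x_1,\dots,x_N$ therefore bring the quadratic part of $\Phi$ to the form
$$-\sum_{t=1}^N x_{t-1}\cdot x_t+\tfrac12\sum_{t=0}^N x_t\cdot\mathbf Q_tx_t .$$
The symmetric $2\times2$ matrices $\mathbf Q_t$ are ours to choose, through the quadratic parts of the $\phi_t$. To linear order, $\Phi$ is stationary in the inner variables when
$$x_{t+1}=\mathbf Q_tx_t-x_{t-1},\qquad 0<t<N.\tag{9}$$
Starting from two consecutive values $(u,v)$, we use two kinds of block:

1. The matrices $\mathbf Q,\mathbf 0,-\mathbf Q,\mathbf 0$ produce $\mathbf Qv-u,\ -v,\ u,\ v$. The pair $(u,v)$ is restored.
2. The matrices $\mathbf Q,\mathbf Q^{-1},\mathbf Q$ produce $\mathbf Qv-u,\ -\mathbf Q^{-1}u,\ -\mathbf Qv$.

Take $(p+1)^3$ blocks of the first kind, followed by two of the second. This accounts for all $N-1$ inner matrices. With $(x_0,x_1)=(u,v)$, we get $x_N=\mathbf Hv$, where $\mathbf H$ is a product of two invertible symmetric matrices. Every invertible real matrix is such a product [24].

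Setting $x_0=x_N=0$ forces $u=v=0$, so the Hessian of $\Phi$ in the inner variables is nondegenerate. Let $\Sigma(x_0,x_N)$ be the stationary value. To linear order $\nabla_{x_0}\Sigma=\mathbf Q_0x_0-x_1$, so the mixed quadratic term of $\Sigma$ is $-x_0\cdot\mathbf H^{-1}x_N$.

We choose $\mathbf H$ to make this term $\pm x\cdot z$ in the original coordinates. We then choose $\mathbf Q_0$ and $\mathbf Q_N$ to cancel the other quadratic terms.

### F. ...whose aberrations can be removed

It remains to cancel the terms of $\Sigma$ of degrees $3,\dots,p$. This is the purpose of the blocks of the first kind.

Label these blocks by $(i_1,i_2,i_3)\in\{0,\dots,p\}^3$. In each, put $\eta=(1,i_1)$ and choose a symmetric $\mathbf Q$ with $\mathbf Q\eta=-(i_2,i_3)$. At the patch where $x_t=\mathbf Qv-u$, we then have, to linear order,
$$-\eta\cdot x_t=u_1+i_1u_2+i_2v_1+i_3v_2 .\tag{10}$$
For each $j\le p$, the $j$th powers of these forms span the homogeneous polynomials of degree $j$ in $(u,v)$. Indeed, a linear functional annihilating them gives a polynomial in $(i_1,i_2,i_3)$ of degree at most $p$ that vanishes on $\{0,\dots,p\}^3$. All its coefficients vanish, so the functional is zero. The same spanning statement holds in the variables $(x_0,x_N)=(u,\mathbf Hv)$.

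Now add $\mu(-\eta\cdot x_t)^j$ to $\phi_t$, with $j\ge3$. The derivative of a stationary value with respect to $\mu$ is $(-\eta\cdot x_t)^j$ evaluated at the stationary point. The linear part of that point does not depend on $\mu$. Thus $\Sigma$ changes by $\mu$ times the $j$th power of the form (10), plus terms of higher degree. We can therefore cancel the degrees $3,\dots,p$ in turn.

Finally, choose the bumps $\zeta_t$ so small that the weights are resolved, equation (7) applies on their supports, and the stationary point is unique for $x,z$ near zero. Stationary phase gives equation (8), with prefactor
$$L^{-N}\cdot L^{2(N-1)}\cdot L^{-(N-1)}=L^{-1}.$$
This proves Lemma 2.

All polynomial coefficients used here can be chosen algebraic over $\mathbb Q(\cos\theta_s)$, and none depends on $L$. With standard bumps, the weights can thus be evaluated to $O(\log n)$ bits in polylogarithmic time per pixel.

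## V. HOW TO WRITE A GRAPH ON THE SKY

We now prove Theorem 1. First assign the vertices at random to $k$ layers, and keep only the edges from layer $i$ to layer $i+1$ modulo $k$ [25]. A given $k$-cycle survives with probability at least $k^{-k}$. Discard repeated edges and isolated vertices.

We may assume that $m$ is large. Let $q$ be the power of two with $m^\gamma\le q<2m^\gamma$, and let $h$ be the least even integer with $q^{h-1}\ge2m$. Then $h$ is bounded in terms of $\gamma$. Set
$$D=(2q)^{h/2},\qquad L=q^5D,\qquad p=h+5,\qquad r=k(2h+1).$$
Since $2mq\le q^h<2mq^3$, we have
$$L\le q^p,\qquad n=\Omega(mq^{11}),\qquad n=O(mq^{13}).\tag{11}$$

### A. Routing

An *address* is a string of $h$ digits in base $q$. Name the vertices with $h-1$ digits, and give vertex $v$ the address $(v,0)$. Number the edges leaving each vertex, and those entering it, with digits $0,\dots,q-1$.

An edge from $v$ to $v'$, with numbers $i$ and $i'$ at its two ends, travels along the route
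$$(v,0)\to(v,i)\to\cdots\to(v',i')\to(v',0).$$
For the edges between two given layers, the middle part is injective and extends to a permutation of all addresses. A Beneš network [16] factors any such permutation into $2h-1$ permutations, which change only digit $1,2,\dots,h,\dots,2,1$, respectively. The factors can be found in time $\tilde O(q^h)$ by routing the binary network and grouping its stages. So each route has $2h+1$ steps, and different edges never share an intermediate address at the same time.

A trip around all the layers takes $r$ steps, labeled by $j\in\mathbb Z_r$. Step $j$ leads from time $j$ to time $j+1$ and changes one prescribed digit by an amount $s_j$ with $|s_j|<q$.

Read the two halves of an address as numbers in base $2q$. This identifies it with a point $a\in\mathbb Z^2\cap[0,D)^2$, and step $j$ becomes
$$a_{j+1}=a_j+s_j\Delta_j\tag{12}$$
for a fixed vector $\Delta_j\in\mathbb Z^2$ with $q|\Delta_j|\le D$. Conversely, if two addresses satisfy equation (12) with $|s_j|<q$, they satisfy it digit by digit, since all digit discrepancies have modulus less than $2q$.

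Define coefficients $c_j(a,\kappa)$ for $\kappa\in\mathbb Z$ as follows, with all others zero:

- If an edge has the intermediate address $a$ at time $j$, put $c_j(a,\kappa)=1$ for its own value $\kappa=s_j-s_{j-1}$.
- If $j$ is the time of a layer and $a$ is the address of a vertex $v$ in it, put $c_j(a,\kappa)=\varepsilon_v\rho_\kappa/\sqrt{8q}$ for $-2q\le\kappa<2q$.

The $\varepsilon_v$ are independent random signs. The $\rho_\kappa$ are the $4q$ Rudin–Shapiro signs [26], which satisfy $|\sum_\kappa\rho_\kappa e^{i\kappa t}|\le\sqrt{8q}$ for all real $t$. In every case, therefore,
$$\Big|\sum_\kappa c_j(a,\kappa)e^{i\kappa t}\Big|\le1 .\tag{13}$$

Call a sequence $(a_j,s_j)_{j\in\mathbb Z_r}$ with $|s_j|<q$ a *circuit* if it satisfies equation (12) and $c_j(a_j,s_j-s_{j-1})\ne0$ for all $j$.

Circuits correspond exactly to $k$-cycles. After leaving a vertex, a circuit must land on the address of one of its outgoing edges. From there the allowed value of $\kappa$ forces each following step, until the head of that edge is reached. At a vertex, every pair of incoming and outgoing steps is allowed.

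### B. The holograms

Use the polygon with $T=4rN$ corners, where $N$ is given by Lemma 2. Every $2N$th corner is a *station*. Call the station coordinates, in order, $x_0,\xi_0,x_1,\xi_1,\dots$. Join $x_j$ to $\xi_j$ by a lens with sign $-$, and $\xi_j$ to $x_{j+1}$ by a lens with sign $+$.

Rescale by $X=q^2Dx$ and $\Xi=q^3\xi$, so that $Lx\cdot\xi=X\cdot\Xi$. Let $\beta$ be a smooth bump with $0\le\beta\le\beta(0)=1$, supported in the disk of radius $1/r$, and let $e=(1,0)$. Define
$$g_j(X)=\sum_{a,\kappa}c_j(a,\kappa)\,\beta(X-qa)\,e^{iq\kappa\,e\cdot X},\qquad
\tilde g_j(\Xi)=\sum_{|s|<q}\beta(\Xi-qse)\,e^{-iqs\,\Delta_j\cdot\Xi}.\tag{14}$$
In optical terms, $g_j$ tilts the beam at each occupied address. The tilt selects one facet of $\tilde g_j$, and that facet shifts the image by $s\Delta_j$.

The weight at a station is $g_j$ or $\tilde g_j$, multiplied by the end factors $e^{iL\phi}$ of the two adjoining lenses. It has modulus at most 1, by equation (13) and because the bumps are disjoint.

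In the original coordinates, both holograms are supported within $O(1/q)$ of their corners. Each derivative of one of their terms costs a factor $O(q^4D)=O(L/q)$. The station weights are therefore resolved.

### C. Reading off the answer

Insert equation (8) in equation (5) and replace the station sums by integrals. For each $j$, the two pixel densities give $L^4$, the two lenses give $L^{-2}$, and $L^2dx\,d\xi=dX\,d\Xi$. Hence
$$Z\approx\int W\prod_{j\in\mathbb Z_r}g_j(X_j)\,\tilde g_j(\Xi_j)\,e^{i\Xi_j\cdot(X_{j+1}-X_j)}\,dX_j\,d\Xi_j ,\tag{15}$$
where $W$ is a constant times the product of the factors $Be^{iLR}$ of the lenses.

On the region of integration, $LR=O(Lq^{-p-1})=O(1/q)$ by equation (11). The same bound holds for all derivatives of $LR$ in the rescaled variables: each derivative lowers the order of vanishing by at most one and brings a scale factor smaller than $1/q$. Thus $W=W_0+O(1/q)$ with a constant $W_0\ne0$, and all derivatives of $W$ are bounded.

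Expand equation (15) using equation (14). This gives $L^{O(1)}$ terms, indexed by $(a_j,\kappa_j,s_j)_j$. In each, substitute $X_j=qa_j+X'_j$ and $\Xi_j=qs_je+\Xi'_j$. Up to a constant, the phase becomes
$$q\sum_j\Big[(\kappa_j-s_j+s_{j-1})\,e\cdot X'_j+(a_{j+1}-a_j-s_j\Delta_j)\cdot\Xi'_j\Big]+\sum_j\Xi'_j\cdot(X'_{j+1}-X'_j).$$
The coefficients inside the square brackets are integers. If any is nonzero, the term is a Fourier transform of a uniformly smooth bump at frequency at least $q$, and so is negligible.

The remaining terms are exactly the circuits. For these, the last sum has modulus at most $2/r<1$, so the integral is bounded away from zero. We conclude that
$$Z\approx q^{-k/2}\sum_{\text{cycles }\mathcal C}z_{\mathcal C}\prod_{v\in\mathcal C}\varepsilon_v,\qquad|z_{\mathcal C}|\ge c>0,\tag{16}$$
where the $z_{\mathcal C}$ do not depend on the signs.

If there is no cycle, $Z$ is negligible. If there is a cycle $\mathcal C$, fix the signs of all vertices outside it. Multiply the sum in equation (16) by $\prod_{v\in\mathcal C}\varepsilon_v$ and average over the remaining $k$ signs. Every other cycle misses a vertex of $\mathcal C$, so the average is $z_{\mathcal C}$. The sum therefore has modulus at least $c$ with probability at least $2^{-k}$.

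Since $\gamma k/2\le A$, the signal satisfies $q^{-k/2}\ge2^{-k/2}m^{-A}$. By equation (11), the error in Lemma 1 is only $\tilde O(m^{-A}q^{-11A})$. We declare a cycle if the computed $|Z|$ exceeds $q^{-k/2}/\log m$, and repeat the whole procedure a constant number of times.

The weights take time $\tilde O(n)$ to tabulate, since each hologram covers $O(n/q^2)$ pixels and has $O(q)$ terms at each. The total time is
$$\tilde O(n^\tau)=\tilde O(m^{(1+13\gamma)\tau}),$$
which proves Theorem 1.

### D. What about large degrees?

For part (a) of the Corollary, divide the graph into layers as above and fix a small $\gamma$. Attach to each vertex an outgoing and an incoming tree, each of depth $H=\lceil2/\gamma\rceil$ and branching at most $m^\gamma$, with one leaf at depth $H$ per incident edge. Let each old edge join its two leaves.

The new graph has $O(m)$ edges, degrees at most $m^\gamma$, and $k'=k(2H+1)$ layers. Its $k'$-cycles correspond to the old $k$-cycles. Theorem 1 with $A=\gamma k'/2$ gives the claim once $13\gamma\tau<\epsilon$.

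For part (b), put $\gamma=2A/k$. At most $2m^{1-\gamma}$ vertices have in- or out-degree above $m^\gamma$. As in [17], test each for a cycle through it, by a search through the layers in time $O(m)$, and then delete them. This costs $O(m^{2-\gamma})$. Theorem 1 handles the rest, and $(1+13\gamma)\tau\le2-\gamma$ when $k$ is large.

## VI. CONCLUSIONS

We have studied the noise bias, Fisher matrix and determinant of [1] for white noise and the spectrum (1), with arbitrary masks and inverse-polynomial accuracy.

- With acoustic peaks, their exponent is at least that of detecting directed cycles of any fixed length. Under the $k$-cycle hypothesis, it cannot be lowered below 2.
- Without peaks, the three traces (3) can be computed in almost linear time.
- The difficulty needs neither correlated noise nor poor conditioning. It comes from the sharp ring in the correlation function, which carries fine detail between distant parts of the mask.

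The scope of these statements is limited in three ways:

- The masks are highly artificial, and the constants are very large. A simple Galactic cut may be much easier.
- The number of peaks in equation (1) grows with the resolution, whereas damping leaves only a limited number on the real sky.
- The accuracy is far beyond what cosmic variance requires. Random probes estimate $\Theta_M$ to within $O(\sqrt n)$ in $\tilde O(n)$ operations, and nothing here contradicts that.

Random probes need about $n^2$ operations to reach an error of order unity, the accuracy at which the log-likelihood itself becomes meaningful. Whether that cost is necessary remains open.

## APPENDIX: FROM MASKS TO WEIGHTS

Here we prove Lemma 1. Throughout, $J$ is a sufficiently large constant multiple of $\log n$. Taking medians of $O(\log n)$ runs makes all calls to the method correct with probability $1-O(1/n)$.

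### A. One power of the matrix

Since $0\le\mathbf S_M\le\Gamma\mathbf I$, the function $\Theta_M$ is analytic and $O(n)$ in a fixed complex neighborhood of $[0,\lambda_0]$. Its Chebyshev truncation $P$ of degree $J$ therefore matches it to within $O(ne^{-cJ})$ in a smaller neighborhood. By Cauchy's estimate, the same holds for the $T$th derivative at zero.

Call the method at the $J+1$ Chebyshev nodes of $(0,\lambda_0)$, and interpolate the answers by a polynomial $\tilde P$. Rounding the nodes to $O(\log n)$ bits is harmless because $\Theta_M'=O(n)$. The Lebesgue constant is $O(\log J)$, so $|\tilde P-P|=O(n^{-A}\log J)$ on the interval.

By Markov's inequality, each derivative increases this bound by a factor $O(J^2)$. We thus obtain
$$\Theta_M^{(T)}(0)=f^{(T)}(0)\,{\rm tr}\,\mathbf S_M^T$$
to within $\tilde O(n^{-A})$. For each of our three functions, $f^{(T)}(0)\ne0$.

### B. One trip around the polygon

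Suppose that each $w_t$ is the indicator of a set of pixels $M_t\subset U_t$. For $I\subset\mathbb Z_T$, put $M_I=\bigcup_{t\in I}M_t$. By inclusion–exclusion,
$$\sum_{I}(-1)^{T-|I|}\,{\rm tr}\,\mathbf S_{M_I}^T$$
is the sum over closed walks of $T$ steps that visit every patch exactly once.

Walks with a step between nonconsecutive patches contribute negligibly. The others go around the polygon, with $T$ starting patches and two directions. Since $\mathbf S$ is symmetric, the sum is $\approx2T\,Z(w)$.

### C. Complex weights

Round the real and imaginary parts of general weights to $J$ binary places. This changes $Z$ by $O(n2^{-J})$, since $Z$ is the trace of a product of matrices of bounded norm.

Each rounded weight is a linear combination of $O(J)$ indicators, one for each binary place and each of $\pm1,\pm i$. The moduli of the coefficients have a bounded sum. Since $Z$ is linear in each weight, it is a combination of $O(J^T)$ quantities of the kind just computed, again with a bounded sum of coefficients. The error is $\tilde O(n^{-A})$ and the number of calls is polylogarithmic, as claimed.

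## REFERENCES

[1] M. Tegmark, Phys. Rev. D **55**, 5895 (1997), astro-ph/9611174.

[2] S. P. Oh, D. N. Spergel and G. Hinshaw, Astrophys. J. **510**, 551 (1999).

[3] J. R. Bond, A. H. Jaffe and L. Knox, Phys. Rev. D **57**, 2117 (1998).

[4] B. D. Wandelt and F. K. Hansen, astro-ph/0106515.

[5] F. Elsner and B. D. Wandelt, arXiv:1202.4898.

[6] J. D. Bilbao-Ahedo et al., arXiv:2104.08528.

[7] G. Galloni and L. Pagano, arXiv:2605.21149.

[8] A. Lincoln, V. Vassilevska Williams and R. Williams, in Proc. SODA (2018).

[9] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein, in Proc. ICALP (2019).

[10] M. Probst Gutenberg, V. Vassilevska Williams and N. Wein, arXiv:2001.10751, Hypothesis 1.2.

[11] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff, in Proc. ITCS (2018).

[12] R. Kyng and P. Zhang, in Proc. FOCS (2017).

[13] J. W. Goodman, *Introduction to Fourier Optics* (McGraw-Hill, 1968).

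[14] J.-F. Morizur et al., J. Opt. Soc. Am. A **27**, 2524 (2010).

[15] J. Irwin, *A multi-kick factorization algorithm for nonlinear maps*, report SSC-228 (1989).

[16] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic* (Academic Press, 1965); A. Waksman, J. ACM **15**, 159 (1968).

[17] N. Alon, R. Yuster and U. Zwick, Algorithmica **17**, 209 (1997).

[18] R. Yuster and U. Zwick, in Proc. SODA (2004).

[19] M. Dalirrooyfard, T. D. Vuong and V. Vassilevska Williams, arXiv:1904.03741.

[20] D. M. Healy, D. N. Rockmore, P. J. Kostelec and S. Moore, J. Fourier Anal. Appl. **9**, 341 (2003).

[21] F. J. Narcowich, P. Petrushev and J. D. Ward, SIAM J. Math. Anal. **38**, 574 (2006).

[22] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983).

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975).

[24] O. Taussky and H. Zassenhaus, Pacific J. Math. **9**, 893 (1959).

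[25] N. Alon, R. Yuster and U. Zwick, J. ACM **42**, 844 (1995).

[26] W. Rudin, Proc. Amer. Math. Soc. **10**, 855 (1959).
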